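\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[vmargin=1in,hmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Int{\mathrm{I}}
\def\kth{k^{\text{th}}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\act}{act}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Synergies on Two Scales: A Sharp Uncertainty Principle for the Order of Feature Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model with continuous inputs decomposes uniquely into synergy functions, one for each group of features. An interaction method of order $k$ can report this decomposition in full only if no synergy involves more than $k$ features. Whether that holds depends on the scale of the output, such as logit, log-probability, or probability. We ask whether a model can have low order on two scales at once. Suppose an analytic model $F$ uses $n$ features and has order $k$, and that $g\circ F$ has order $\ell$ for an analytic link $g$. We prove that $n\le k\ell$, unless the graph of $g$ lies on a curve parametrized by polynomials of degrees at most $k$ and $\ell$, in which case $n$ can be arbitrary. The exponential link attains the bound for all $k$ and $\ell$. For sigmoid, tanh, softplus, swish, and mish, the trade-off is much stronger: $\ell>n-k\sqrt{2n}$ and $\ell+2k\ge n/\lceil\log_2(n+1)\rceil$. Thus every analytic binary classifier that uses $n$ features has a synergy among $\Omega(n/\log n)$ of them, in its logit or in its probability.
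\end{abstract}

\section{Introduction}
Interaction methods explain a prediction of a machine learning model by scoring small groups of features \cite{SDA20}, \cite{JSL21}, \cite{TYR23}. Lundstrom and Razaviyayn \cite{LR23} organize these methods around the \textit{synergy functions} of the model. Under their axioms, a $\kth$-order method must assign each synergy of at most $k$ features to its own group, and methods differ in how they distribute the larger synergies. They argue that no distribution rule is likely to be best for every purpose. The choice is immaterial for a model that has no large synergies. Such a model is a generalized additive model of low order \cite{LCGH13}, and the standard interaction indices recover its components \cite{BvL23}.

A second choice comes before the choice of a rule: which output to explain. The logit of a classifier, its probability, and the logarithm of that probability all carry the same information, but they have different synergies. An additive logit, for example, gives a probability with a synergy among all of its features. Once pairwise terms are allowed, however, high-order synergies can cancel. This raises the question we study.
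\begin{quote}\it
How many features can a model use if its synergies have order at most $k$ on one output scale and at most $\ell$ on another?
\end{quote}

It has long been known in statistics that interaction depends on scale. See \cite{BC07} for a review, \cite{DS83} for a parallel treatment of additive and multiplicative interactions, and \cite{VRM26} for a recent discussion with two sources. Closest to our question is \cite{BOS23}, which shows experimentally that a nonlinear link tends to spread out the interactions of a sparse fitness function, and explains this through an entropic uncertainty principle. The interactions that activation functions create from linear pre-activations, which is a case of $k=1$, are analyzed in \cite{dSR26}. We know of no earlier bound on the number of features, of any size, that holds for all models of general orders $k$ and $\ell$.

This paper makes the following contributions.
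\begin{itemize}
\item We determine, for each $k$ and $\ell$, exactly which analytic links limit the number of features. Whenever there is a limit, it is at most $k\ell$, and for the exponential link it equals $k\ell$ (Theorem~\ref{thm:main}).
\item We show that a link satisfying no linear differential equation with polynomial coefficients turns every model of order $o(\sqrt n)$ that uses $n$ features into one of order $n-o(n)$ (Theorem~\ref{thm:holo}).
\item We show that for five standard activation functions one of the two orders is always $\Omega(n/\log n)$, which is optimal up to the logarithm (Theorem~\ref{thm:poles} and Corollary~\ref{cor:act}).
\item We give a bound for softmax classifiers that does not depend on the number of classes and is optimal up to a factor of two when $k=\ell$ (Corollary~\ref{cor:softmax}).
\end{itemize}

\section{Background}
\subsection{Notation and Terminology}
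We follow the notation of \cite{LR23}. Features are indexed by $N=\{1,\dots,n\}$, and inputs lie in a box $[a,b]\subset\R^n$ with $a_i<b_i$. A \textit{model} is a $C^\infty$ function $F:[a,b]\to\R$. Fix a baseline $x'\in[a,b]$. For $S\subseteq N$, the point $x_S$ agrees with $x$ on $S$ and with $x'$ elsewhere. The \textit{synergy function} of $S$, a continuous-input version of the Harsanyi dividend \cite{Har63}, is
\[
\phi_S(F)(x)=\sum_{T\subseteq S}(-1)^{|S|-|T|}F(x_T).
\]
It depends only on the features in $S$, and it vanishes if $S$ contains a \textit{null feature}, meaning one on which $F$ does not depend. Moreover, $F=\sum_S\phi_S(F)$, and $\phi_R(\phi_S(F))=0$ for $R\ne S$ \cite[Corollaries 1 and 2]{LR23}.

We write $\partial_S=\prod_{i\in S}\partial/\partial x_i$. Feature $i$ is \textit{active} at $x$ if $\partial_iF(x)\ne0$, and we set
\[
\act(F)=\max_{x\in[a,b]}\,|\{i:\partial_iF(x)\neq0\}|.
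\]
If $F$ is real-analytic, then $\act(F)$ is the number of non-null features, because a product of nonzero analytic functions is nonzero.

A \textit{link} is a real-analytic function $g$ on an open interval $J$. It need not be monotone. Whenever we write $g\circ F$, we assume that $F$ takes values in $J$. Throughout, $k$ and $\ell$ are positive integers.

\subsection{Axioms and Synergy Order}
A $\kth$-order interaction method gives a score $\Int^k_T(x,F)$ to each group $T$ with $1\le|T|\le k$. We use four axioms from \cite{LR23}.
\begin{enumerate}
\item \textbf{Completeness}: the scores sum to $F(x)-F(x')$.
\item \textbf{Linearity}: each score is linear in $F$.
\item \textbf{Null Feature}: a group containing a null feature scores zero.
\item \textbf{Baseline Test}: $\Int^k_T(x,\phi_S(F))=0$ if $T\subsetneq S$ and $|S|\le k$.
\end{enumerate}

\begin{definition}[Synergy Order]
The order of $F$, written $\ord(F)$, is the largest size of a set $S$ with $\phi_S(F)\not\equiv0$. Constant functions have order $0$.
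\end{definition}

\begin{proposition}\label{prop:order}
For a model $F$ and an integer $d\ge0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\ord(F)\le d$;
\item[(ii)] $F$ is a sum of functions of at most $d$ features each;
\item[(iii)] $\partial_SF\equiv0$ whenever $|S|>d$.
\end{enumerate}
For $d\ge1$ they are also equivalent to:
\begin{enumerate}
\item[(iv)] all methods of order $d$ that satisfy Axioms 1--4 agree on $F$ at every input.
\end{enumerate}
\end{proposition}
These equivalences are routine; compare \cite[Section 3]{LR23} and the recovery theorem of \cite{BvL23}. A proof is included in Appendix~\ref{app:order}. They show that the order does not depend on the baseline, and that it marks the point at which the choice of distribution rule stops mattering.

\section{Synergy Order Under a Change of Scale}
\subsection{Motivation: Cancellation of Synergies}\label{sec:motivation}
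The chain rule gives
\begin{equation}\label{eq:faa}
\partial_S(g\circ F)=\sum_{\pi}g^{(|\pi|)}(F)\prod_{T\in\pi}\partial_TF,
\end{equation}
where $\pi$ runs over the partitions of $S$. If $\ord(F)=1$, only the partition into singletons contributes, so $\ord(g\circ F)\ge\act(F)$ for every non-polynomial link. For higher orders the sum has many terms. Here are three ways in which they can cancel.

First, arrange $k\ell$ features in $\ell$ blocks of size $k$, and on $[1,2]^{k\ell}$ let
\begin{equation}\label{eq:blocks}
F=\sum_{\alpha=1}^{\ell}\log(x_{\alpha1}+\dots+x_{\alpha k}),\qquad
e^F=\prod_{\alpha=1}^{\ell}(x_{\alpha1}+\dots+x_{\alpha k}).
\end{equation}
Then $F$ has order $k$, $e^F$ has order $\ell$, and all $k\ell$ features are active.

Second, cancellation does not require blocks. On a box where $x_1<x_2<x_3<x_4$, let
\[
F=\log\frac{(x_2-x_1)(x_4-x_3)}{(x_4-x_1)(x_3-x_2)},\qquad\text{so that}\qquad
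\log(1+e^F)=\log\frac{(x_3-x_1)(x_4-x_2)}{(x_4-x_1)(x_3-x_2)}.
\]
This model has four active features and is pairwise both before and after a softplus.

Third, let $p$ and $q$ be polynomials of degrees $k$ and $\ell$. Then $p(x_1+\dots+x_n)$ and $q(x_1+\dots+x_n)$ have orders at most $k$ and $\ell$ for every $n$, and locally each is a function of the other. We give a name to the links that arise this way.

\begin{definition}[Polynomial Type]
A link $g$ has polynomial type $(k,\ell)$ if there are real polynomials $p,q$ with $1\le\deg p\le k$ and $\deg q\le\ell$, and an open interval $U$ with $p(U)\subseteq J$, such that $g(p(t))=q(t)$ for $t\in U$.
\end{definition}
For example, $t^{3/2}$ has polynomial type $(2,3)$. A link of polynomial type is an algebraic function, so the exponential, logarithm, sigmoid, and probit links have no polynomial type. Neither does $1/t$.

\subsection{The Uncertainty Principle}
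Our main result states that no cancellation does better than Eq.~\eqref{eq:blocks} unless the link has polynomial type.

\begin{theorem}\label{thm:main}
Let $g$ be a link.
\begin{enumerate}
\item If $g$ does not have polynomial type $(k,\ell)$, then every model with $\ord(F)\le k$ and $\ord(g\circ F)\le\ell$ satisfies
\[
\act(F)\le k\ell .
\]
\item If $g$ has polynomial type $(k,\ell)$, then for every $n$ there is an analytic model, on a suitable box, with $\ord(F)\le k$, $\ord(g\circ F)\le\ell$, and $\act(F)=n$.
\item For $g=\exp$, the bound in part 1 is attained for all $k$ and $\ell$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. To outline it, fix an input and collect the mixed derivatives of $F$ into elements $f_j=\sum_{|T|=j}\partial_TF\,\prod_{i\in T}\epsilon_i$ of a commutative algebra in which $\epsilon_i^2=0$. The condition on $g\circ F$ imposes polynomial equations on $f_1,\dots,f_k$. We show that the first $k$ of these equations have no nonzero complex solution, unless $g$ has polynomial type or $F(x)$ lies in a countable set. Commutative algebra then forces $f_1^{k\ell+1}=0$, which says that at most $k\ell$ features are active.

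The algebraic step has a classical precursor. For $g(t)=1/t$, the $k$ equations are the relations in Borel's presentation of the cohomology of the Grassmannian of $k$-planes in $\C^{k+\ell}$ \cite{Bor53}, and $k\ell$ is the dimension of that Grassmannian. The statement itself resembles the theorem of Nisan and Szegedy that a Boolean function of degree $k$ has sensitivity $O(k^2)$ \cite{NS94}. Their argument uses the fact that every sensitive input changes the output by a fixed amount, whereas an active feature here may have an arbitrarily small effect.

Combining Theorem~\ref{thm:main} with Proposition~\ref{prop:order} gives the following.
\begin{corollary}
Let $F$ be analytic with more than $k^2$ non-null features, and let $g$ be a non-algebraic link. Then there are two $\kth$-order methods satisfying Axioms 1--4 that disagree on $F$ or on $g\circ F$.
\end{corollary}
In particular, the four features of the softplus example cannot be increased to five, for softplus or for any other non-algebraic link.

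\subsection{Stability and the Role of the Hypotheses}
The proof gives a pointwise inequality that makes no assumption on either order.
\begin{proposition}\label{prop:stable}
Suppose $g$ does not have polynomial type $(k,\ell)$. For all but countably many $u\in J$, and for every $M>0$, there is a constant $K=K(g,k,\ell,u,M)$ with the following property. Let $F(x)=u$ and $|S|=k\ell+1$, and suppose $|\partial_TF(x)|\le M$ for all nonempty $T\subseteq S$. Then
\[
\prod_{i\in S}|\partial_iF(x)|\le K\Big(\max_{T\subseteq S,\,|T|>k}|\partial_TF(x)|+\max_{T\subseteq S,\,|T|>\ell}|\partial_T(g\circ F)(x)|\Big).
\]
\end{proposition}
The proof is in Appendix~\ref{app:stable}.

Theorem~\ref{thm:main} needs the continuous-input setting of \cite{LR23}, as it is false for set functions. The increasing, non-algebraic link $g(t)=t+\frac17\sin(2\pi t)$ fixes every integer. Hence $F=\sum_ix_i$ and $g\circ F$ coincide on $\{0,1\}^n$, and both have order one there.

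For non-analytic models, one must count the features that are active at a single input. If $\beta_2,\dots,\beta_n$ are bump functions with disjoint supports, then $F=\sum_{i\ge2}\beta_i(x_1)x_i$ has no null feature, yet $g\circ F$ has order at most two for every link. Finally, condition (ii) of Proposition~\ref{prop:order} passes to sub-boxes. Our results therefore apply to a network with ReLU or max units on each box where it is smooth.

\section{Synergy Order and Activation Functions}\label{sec:activations}
By Eq.~\eqref{eq:blocks}, a probability and its logarithm can both have order $\sqrt n$ while using $n$ features. We now show that a probability and its logit cannot come close to this.

The idea is to consider all output scales at once. For a fixed model $F$ with values in $J$, let
\[
V_d=\{h\text{ real-analytic on }J:\ \ord(h\circ F)\le d\}.
\]
\begin{lemma}\label{lem:V}
The spaces $V_d$ have the following properties.
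\begin{enumerate}
\item If $v\in V_d$ and $w\in V_e$, then $V_{d+e}$ contains $vw$ and every antiderivative of $vw'$.
\item If $d<\act(F)$, then $\dim V_d\le d+1$.
\end{enumerate}
\end{lemma}
Part 1 shows that two low-order scales generate many more, namely the iterated integrals \cite{Che77} of the path $(t,g(t))$. Part 2 shows that there is little room for them. It reduces a functional equation to an ordinary differential equation, as in Abel's method for bounding the rank of a web \cite{PP15}. The proofs for this section are in Appendix~\ref{app:activations}.

\subsection{Non-Holonomic Links}
A function is \textit{holonomic} if it satisfies a nontrivial homogeneous linear differential equation with polynomial coefficients \cite{Sta80}. The exponential is holonomic. The next theorem shows that this is necessary for the behavior of Eq.~\eqref{eq:blocks} when $k\ge2$ is fixed and $\ell$ is large.
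\begin{theorem}\label{thm:holo}
Let $g$ be a link that is not holonomic. If $\ord(F)\le k$, $\ord(g\circ F)\le\ell$, and $s=\act(F)$, then
\[
\ell>s-k\sqrt{2s}.
\]
\end{theorem}

\subsection{Links with Poles}
Theorem~\ref{thm:holo} is informative when $k$ is small compared with $\sqrt s$. For larger $k$ we use the complex poles of the link, which yield exponentially many independent iterated integrals.
\begin{theorem}\label{thm:poles}
Suppose $g$ or $g'$ extends to a meromorphic function on $\C$ with at least $m\ge2$ simple poles. Let $\ord(F)\le k$, $\ord(g\circ F)\le\ell$, and $s=\act(F)$. Then for every integer $j\ge0$ with $m^{j+1}>s$,
\[
s\le j\ell+(j+1)mk .
\]
\end{theorem}

\begin{corollary}\label{cor:act}
Let $g$ be sigmoid, tanh, softplus, swish, or mish. Let $F$ be an analytic model of $n$ features, none of them null, with $\ord(F)\le k$ and $\ord(g\circ F)\le\ell$. Then:
\begin{enumerate}
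\item $\ell>n-k\sqrt{2n}$;
\item if $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1]$, then $\ell\ge(\varepsilon-o(1))\,n$ as $n\to\infty$;
\item $\ell+2k\ge n/\lceil\log_2(n+1)\rceil$.
\end{enumerate}
\end{corollary}
For example, take a classifier whose logit is an analytic pairwise model that uses $1000$ features. However its component functions are chosen, its probability has a nonzero synergy among at least $911$ features.

Since no order exceeds $n$, part 3 is optimal up to a factor of $O(\log n)$. It is nevertheless possible for both orders to be well below $n$. Let $A$, $B$, $C$ be the sums of disjoint blocks of $r$, $r+1$, and $r$ features, on a box where $A>B>C$. With $\sigma$ denoting the sigmoid,
\begin{equation}\label{eq:three}
F=\log(A-B)-\log(B-C)\qquad\text{gives}\qquad \sigma\circ F=\frac{A-B}{A-C}.
\end{equation}
Here $n=3r+1$, and both orders are at most $2r+1$.

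\subsection{Softmax Classifiers}
A softmax probability depends on several logits, so it is not of the form $g\circ F$ for a single logit $F$. Its logarithm, however, inherits a bound on its order, and Theorem~\ref{thm:main} then applies.
\begin{corollary}\label{cor:softmax}
Let $Y$ be a finite set of classes, with logits $F_y$ and probabilities $G_y=e^{F_y}/\sum_{z\in Y}e^{F_z}$. If every $F_y$ has order at most $k$ and every $G_y$ has order at most $\ell$, then $\act(G_y)\le(k+\ell)\ell$ for all $y$. There is such a classifier with $2^\ell$ classes and $\act(G_y)=k\ell$ for all $y$.
\end{corollary}
Thus, when both orders are $k$, a binary classifier has $O(k\log k)$ active features, while a class probability of a many-class classifier can have $\Theta(k^2)$.

\section{Concluding Remarks}
Low interaction order is a property of a model together with an output scale. If an analytic model uses more than $k^2$ features, then two scales on which it has order at most $k$ must be related by a link of polynomial type. In particular, training a model to have a low-order logit cannot remove the need for a distribution rule when its probabilities are explained. An interaction analysis should therefore state its scale along with its baseline and its rule.

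Some questions remain. We do not know whether the logarithm in Corollary~\ref{cor:act} can be removed, or whether the term $k\sqrt{2n}$ can be replaced by a function of $k$ alone. Also, our theorems concern which synergies are nonzero. Proposition~\ref{prop:stable} addresses their size only locally and without an explicit constant, and explicit bounds would be useful for models that are only approximately of low order.

\appendix
\section*{Appendix}

\section{Table of Links}
In each row the orders are at most $k$ before the link and at most $\ell$ after it, and $s$ is the number of active features.
\begin{center}
\begin{tabular}{lll}
\toprule
Link & Upper bound & Example\\
\midrule
Polynomial type $(k,\ell)$ & none & every $s$\\
Any other link & $s\le k\ell$ & \\
Exponential & $s\le k\ell$ & $s=k\ell$\\
Non-holonomic & $s<\ell+k\sqrt{2s}$ & \\
Sigmoid, tanh, softplus, & $s\le(\ell+2k)\lceil\log_2(s+1)\rceil$ & sigmoid, $k=\ell$ odd:\\
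\quad swish, mish & & \quad $s=(3k-1)/2$\\
Softmax, per class & $s\le(k+\ell)\ell$ & $s=k\ell$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Proposition~\ref{prop:order}}\label{app:order}
\begin{proof}
The decomposition $F=\sum_S\phi_S(F)$ shows that (i) implies (ii) and (iii). If (ii) holds and $|S|>d$, then $S$ contains a null feature of each summand, so $\phi_S(F)=0$. By the fundamental theorem of calculus, $\phi_S(F)(x)$ is the integral of $\partial_SF$ as each feature $i\in S$ runs from $x_i'$ to $x_i$, with the others at the baseline. Hence (iii) also implies (i).

Assume (i), and let a method satisfy Axioms 1--4. For $|S|\le d$, null feature and the baseline test allow it to assign $\phi_S(F)$ only to the group $S$. If $S\ne\emptyset$, completeness makes that score $\phi_S(F)(x)$. By linearity, $\Int^d_T(x,F)=\phi_T(F)(x)$, which proves (iv).

Conversely, put $\tau(S)=S$ if $|S|\le d$, and let $\tau(S)$ be any $d$-element subset of $S$ otherwise. The method $\Int^d_T(x,F)=\sum_{S:\tau(S)=T}\phi_S(F)(x)$ satisfies Axioms 1--4. If $\phi_S(F)\not\equiv0$ for some $|S|>d$, then two choices of $\tau$ that differ only at $S$ give methods that disagree on $F$.
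\end{proof}

\section{Proof of the Uncertainty Principle}\label{app:main}
Extend $g$ holomorphically to a connected open set $\Omega\subseteq\C$ containing $J$. For $u\in\Omega$ and $c=(c_1,\dots,c_k)\in\C^k$, define $h_j(u;c)$ by the expansion
\begin{equation}\label{eq:h}
g(u+c_1t+\dots+c_kt^k)=\sum_{j\ge0}h_j(u;c)\,t^j .
\end{equation}
Each $h_j$ is a polynomial in $c$ whose coefficients are holomorphic in $u$. If $c_i$ is given degree $i$, then $h_j$ is homogeneous of degree $j$. Call $u$ \textit{exceptional} if the system
\begin{equation}\label{eq:system}
h_{\ell+1}(u;c)=\dots=h_{\ell+k}(u;c)=0
\end{equation}
has a solution $c\ne0$.

\subsection{Exceptional Values}
We first check that complex polynomials give no new links of polynomial type.
\begin{lemma}\label{lem:real}
Let $p,q$ be complex polynomials with $1\le\deg p\le k$, $\deg q\le\ell$, and $p(0)\in\Omega$. If $g(p(t))=q(t)$ near $t=0$, then $g$ has polynomial type $(k,\ell)$.
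\end{lemma}
\begin{proof}
The image $\Gamma\subset\C^2$ of $(p,q)$ is an irreducible algebraic curve. Its equation vanishes at $(z,g(z))$ for $z$ near $p(0)$, and hence for all $z\in\Omega$. So $\Gamma$ contains the infinitely many real points $(u,g(u))$, $u\in J$, and therefore equals its complex conjugate.

The polynomial form of L\"uroth's theorem states that a field between $\C$ and $\C(t)$ that contains a nonconstant polynomial is generated by a polynomial \cite[Chapter 1]{Sch00}. Thus $\C(p,q)=\C(w)$ for a polynomial $w$, and $(p,q)=\psi\circ w$ for a birational parametrization $\psi=(p_0,q_0)$ of $\Gamma$. Since $w$ maps $\C$ onto $\C$, the functions $p_0,q_0$ have no finite poles. They are therefore polynomials, with $1\le\deg p_0\le k$ and $\deg q_0\le\ell$.

For all but finitely many $u\in J$, the point $(u,g(u))$ has exactly one preimage under $\psi$, and $p_0'$ is nonzero there. Fix such a $u$. After an affine change of parameter, the preimage is $0$ and $p_0'(0)=1$.

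Conjugating the coefficients of $\psi$ gives another birational parametrization $\bar\psi$ of $\Gamma$. The two differ by a fractional linear map. This map fixes $\infty$, the only pole of each, so $\bar\psi(t)=\psi(\alpha t+\beta)$. Comparing values at $0$ gives $\beta=0$, and comparing derivatives gives $\alpha=1$. Hence $p_0$ and $q_0$ are real.

Finally, $\psi$ is a proper map, so the preimages of $(v,g(v))$ tend to $0$ as $v\to u$. For $v\neq u$ they are nonzero zeros of $g\circ p_0-q_0$. Therefore $g\circ p_0=q_0$ near $0$, and in particular on a real interval.
\end{proof}

\begin{lemma}\label{lem:exceptional}
If $g$ does not have polynomial type $(k,\ell)$, then only countably many $u\in\Omega$ are exceptional.
\end{lemma}
\begin{proof}
The solutions of \eqref{eq:system} form an analytic subset of $\Omega\times(\C^k\setminus\{0\})$. Such a set is a countable union of connected complex manifolds \cite{Chi89}. Suppose uncountably many values are exceptional. Then the coordinate $u$ is nonconstant on one of these manifolds, so its differential is nonzero at some point. This gives a holomorphic solution $c(u)\ne0$ of \eqref{eq:system} for $u$ in a disc. For $u$ in a smaller disc and $t$ near $0$, define
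\[
p(u,t)=u+\sum_{i=1}^kc_i(u)t^i,\qquad q(u,t)=\sum_{j=0}^{\ell}h_j(u;c(u))\,t^j,\qquad r=g\circ p-q .
\]
By \eqref{eq:h} and \eqref{eq:system}, $r$ is divisible by $t^{k+\ell+1}$. With subscripts denoting partial derivatives, we have $q_t=g'(p)p_t-r_t$ and $q_u=g'(p)p_u-r_u$. Hence
\begin{equation}\label{eq:jacobian}
p_uq_t-p_tq_u=p_tr_u-p_ur_t .
\end{equation}
The left side is a polynomial in $t$ of degree at most $k+\ell-1$. The right side is divisible by $t^{k+\ell}$. So both sides vanish.

Suppose $r\not\equiv0$, and write $r=\rho(u)t^m+O(t^{m+1})$ with $\rho\not\equiv0$ and $m\ge1$. Since $p_u=1+O(t)$, the coefficient of $t^{m-1}$ on the right side of \eqref{eq:jacobian} is $-m\rho(u)$, a contradiction. Thus $g\circ p=q$. Now fix $u$. The polynomial $p(u,\cdot)$ is nonconstant because $c(u)\ne0$, so Lemma~\ref{lem:real} shows that $g$ has polynomial type $(k,\ell)$, contrary to assumption.
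\end{proof}

\subsection{A Polynomial Identity}
\begin{lemma}\label{lem:identity}
If $u$ is not exceptional, then there are polynomials $A_j\in\C[c_1,\dots,c_k]$ with
\begin{equation}\label{eq:identity}
c_1^{k\ell+1}=\sum_{j=\ell+1}^{\ell+k}A_j(c)\,h_j(u;c).
\end{equation}
\end{lemma}
\begin{proof}
We use the following standard fact \cite[Section 3]{Sta78}. Grade $\C[c_1,\dots,c_k]$ by giving the variables positive degrees $e_1,\dots,e_k$. If $k$ homogeneous polynomials of positive degrees $d_1,\dots,d_k$ have the origin as their only common zero, then they form a regular sequence, and the quotient by them is finite-dimensional with Hilbert series $\prod_i(1-z^{d_i})/(1-z^{e_i})$.

In our case the Hilbert series is
\[
\prod_{i=1}^k\frac{1-z^{\ell+i}}{1-z^i},
\]
a polynomial of degree $\sum_{i=1}^k((\ell+i)-i)=k\ell$. The quotient is therefore zero in degree $k\ell+1$, which is the degree of $c_1^{k\ell+1}$.
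\end{proof}

\subsection{Proof of Proposition~\ref{prop:stable}}\label{app:stable}
\begin{proof}
By Lemma~\ref{lem:exceptional}, we may assume that $u$ is not exceptional. Write $G=g\circ F$. Consider the commutative algebra $\C[\epsilon_i:i\in S]/(\epsilon_i^2:i\in S)$, graded by total degree. The products $\epsilon^T=\prod_{i\in T}\epsilon_i$, for $T\subseteq S$, form a basis. Define
\[
f_j=\sum_{T\subseteq S,\,|T|=j}\partial_TF(x)\,\epsilon^T,\qquad
\gamma_j=\sum_{T\subseteq S,\,|T|=j}\partial_TG(x)\,\epsilon^T .
\]
The sums $\sum_jf_j$ and $\sum_j\gamma_j$ are the formal Taylor series of $F$ and $G$ at $x$, in the features of $S$, reduced modulo the $\epsilon_i^2$. Formal Taylor series respect composition, so
\[
\sum_{j\ge0}\gamma_j=\sum_{m=0}^{|S|}\frac{g^{(m)}(u)}{m!}\,(f_1+\dots+f_{|S|})^m .
\]
Note that $\ell+k\le k\ell+1=|S|$. Taking the part of degree $j\le\ell+k$ and comparing with \eqref{eq:h} gives
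\[
\gamma_j=h_j(u;f_1,\dots,f_k)+E_j ,
\]
where $E_j$ is a polynomial in $f_1,\dots,f_{|S|}$, each of whose monomials contains some $f_i$ with $i>k$. Its coefficients depend only on $g$, $u$, $k$, and $j$.

Now substitute $c_i=f_i$ in \eqref{eq:identity}. This yields
\[
(k\ell+1)!\,\Big(\prod_{i\in S}\partial_iF(x)\Big)\epsilon^S=f_1^{k\ell+1}
=\sum_{j=\ell+1}^{\ell+k}A_j(f_1,\dots,f_k)\,(\gamma_j-E_j).
\]
The coefficient of $\epsilon^S$ on the right is a polynomial in the numbers $\partial_TF(x)$ and $\partial_TG(x)$, and this polynomial is determined by $g$, $k$, $\ell$, and $u$. Each of its monomials has a factor $\partial_TG(x)$ with $|T|>\ell$ or a factor $\partial_TF(x)$ with $|T|>k$. All the remaining factors are derivatives of $F$, which are bounded by $M$. The inequality follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\textbf{Part 1.} Suppose all features in a set $S$ of size $k\ell+1$ are active at some input. By continuity, they are active throughout an open ball inside $[a,b]$. On this ball $F$ is nonconstant, so it takes uncountably many values. Hence Proposition~\ref{prop:stable} applies at some point of the ball, with a suitable $M$. The left side of its inequality is positive, while the right side is zero by Proposition~\ref{prop:order}. This is a contradiction.

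\textbf{Part 2.} Let $g\circ p=q$ on $U$. Choose a box on which $L=x_1+\dots+x_n$ lies in $U$ and $p'(L)\ne0$. Then $F=p(L)$ has $n$ active features. The functions $F$ and $g\circ F=q(L)$ are polynomials of degrees at most $k$ and $\ell$, so they have orders at most $k$ and $\ell$.

\textbf{Part 3.} The exponential is not algebraic, so part 1 applies to it. The model in Eq.~\eqref{eq:blocks} attains the bound.
\end{proof}

\section{Proofs for Section~\ref{sec:activations}}\label{app:activations}
\subsection{Proof of Lemma~\ref{lem:V}}
\begin{proof}
\textbf{Part 1.} Let $P$ and $Q$ be models of orders at most $d$ and $e$. By Proposition~\ref{prop:order}(ii), $PQ$ has order at most $d+e$. If $|S|>d+e$ and $i\in S$, then the product rule gives
\begin{equation}\label{eq:leibniz}
\partial_{S\setminus\{i\}}(P\,\partial_iQ)=\sum_{T\subseteq S\setminus\{i\}}\partial_TP\;\partial_{S\setminus T}Q=0,
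\end{equation}
because in each term either $|T|>d$ or $|S\setminus T|>e$. Take $P=v\circ F$ and $Q=w\circ F$. The first observation gives $vw\in V_{d+e}$. If $h'=vw'$, then $\partial_i(h\circ F)=P\,\partial_iQ$, so \eqref{eq:leibniz} gives $h\in V_{d+e}$.

\textbf{Part 2.} Choose a set $S$ of $d+1$ features that are active throughout an open ball. Inside the ball, take a segment parallel to the axis of one of these features. The function $F$ maps it diffeomorphically onto an interval $J'\subseteq J$. For $h\in V_d$ we have $\partial_S(h\circ F)=0$ along the segment. By Eq.~\eqref{eq:faa}, this is a homogeneous linear differential equation for $h$ on $J'$, of order $d+1$, with continuous coefficients that do not depend on $h$. Its leading coefficient $\prod_{i\in S}\partial_iF$ does not vanish, so its solution space has dimension $d+1$. An analytic function on $J$ is determined by its restriction to $J'$, and hence $\dim V_d\le d+1$.
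\end{proof}

In the next two proofs, $t$ denotes the identity function on $J$. The hypotheses then read $t\in V_k$ and $g\in V_\ell$.

\subsection{Proof of Theorem~\ref{thm:holo}}
\begin{proof}
The claim is immediate if $s\le\ell$. Otherwise let $j=\lfloor(s-1-\ell)/k\rfloor\ge0$, so that
\[
\ell+jk\le s-1\qquad\text{and}\qquad s-\ell\le k(j+1).
\]
Put $g_0=g$, and let $g_{\beta+1}$ be an antiderivative of $g_\beta$. By Lemma~\ref{lem:V}, $t^\alpha g_\beta\in V_{\ell+(\alpha+\beta)k}$. Thus $V_{s-1}$ contains the $(j+1)(j+2)/2$ functions $t^\alpha g_\beta$ with $\alpha,\beta\ge0$ and $\alpha+\beta\le j$.

Since $g_\beta=g_j^{(j-\beta)}$, a nontrivial linear relation among these functions would make $g_j$ holonomic. A function is holonomic exactly when it and its derivatives span a finite-dimensional space over $\R(t)$, so $g=g_j^{(j)}$ would be holonomic too. The functions are therefore independent, and Lemma~\ref{lem:V} gives $(j+1)(j+2)/2\le s$. Hence $j+1<\sqrt{2s}$, and $s-\ell<k\sqrt{2s}$.
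\end{proof}

\subsection{Proof of Theorem~\ref{thm:poles}}
Let $\rho$ be whichever of $g$ and $g'$ has the meromorphic extension in the hypothesis, and fix $t_0\in J$. For words $w$ in the letters $0,\dots,m-1$, define analytic functions on $J$ by
\[
L_\emptyset=1,\qquad L_{\alpha w}(t)=\int_{t_0}^t\tau^\alpha\rho(\tau)L_w(\tau)\,d\tau .
\]
The next lemma is a special case of \cite[Theorem 1]{DDMS11}. We include their argument for completeness.

\begin{lemma}\label{lem:words}
The functions $L_w$ are linearly independent over the field of meromorphic functions on $\C$.
\end{lemma}
\begin{proof}
Suppose $\sum_wR_wL_w=0$ is a nontrivial finite relation. Choose it so that the greatest length $j$ of a word in it is as small as possible, and then so that it has as few words of length $j$ as possible. Since $L_\emptyset=1$, we have $j\ge1$. Divide through so that $R_{\alpha_0v}=1$ for some word $\alpha_0v$ of length $j$. Differentiating gives
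\[
\sum_w\Big(R_w'+\rho\sum_{\alpha=0}^{m-1}t^\alpha R_{\alpha w}\Big)L_w=0 .
\]
In this relation the coefficient of a word $w$ of length $j$ is $R_w'$. It has no longer words and fewer words of length $j$, so all its coefficients vanish. Hence $R_w$ is constant when $w$ has length $j$, and
\[
R_v'=-P\rho,\qquad\text{where }P(t)=\sum_{\alpha=0}^{m-1}R_{\alpha v}t^\alpha .
\]
The polynomial $P$ is nonzero and has degree less than $m$, so it is nonzero at one of the simple poles of $\rho$. There $P\rho$ has a nonzero residue, which is impossible for the derivative of a meromorphic function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poles}]
Suppose $L_w\in V_d$. If $\rho=g$, then $L_{\alpha w}'=(t^\alpha gL_w)\,t'$. If $\rho=g'$, then $L_{\alpha w}'=(t^\alpha L_w)\,g'$. In either case Lemma~\ref{lem:V} gives $L_{\alpha w}\in V_{d+\ell+mk}$, since $\alpha\le m-1$.

By induction, the functions $t^\alpha L_w$, with $0\le\alpha<m$ and $w$ of length $j$, all lie in $V_D$ for $D=j\ell+(j+1)mk$. There are $m^{j+1}>s$ of them, and they are linearly independent by Lemma~\ref{lem:words}. If $D<s$, then Lemma~\ref{lem:V} would give $\dim V_D\le D+1\le s$. Therefore $s\le D$.
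\end{proof}

\subsection{Proof of Corollary~\ref{cor:act}}
\begin{proof}
The sigmoid $\sigma(t)=1/(1+e^{-t})$ and swish $t\sigma(t)$ have simple poles at the odd multiples of $\pi i$, and tanh has them at the odd multiples of $\pi i/2$. The derivative of softplus is $\sigma$. Mish is
\[
t\tanh(\log(1+e^t))=t\,\frac{(1+e^t)^2-1}{(1+e^t)^2+1},
\]
which has simple poles wherever $e^t=-1\pm i$. So in each case $g$ or $g'$ is meromorphic with infinitely many simple poles, and Theorem~\ref{thm:poles} applies for every $m$. A meromorphic solution of a linear equation with polynomial coefficients has poles only at zeros of the leading coefficient. Since derivatives of holonomic functions are holonomic, none of the five links is holonomic.

We have $s=n$, so part 1 is Theorem~\ref{thm:holo}. For part 2, apply Theorem~\ref{thm:poles} with $j=\lfloor1/\varepsilon\rfloor$ and $m=\lfloor n^{1/(j+1)}\rfloor+1$. Since $1/(j+1)<\varepsilon$, we have $(j+1)mk=o(n)$. Hence $\ell\ge(1-o(1))\,n/j\ge(\varepsilon-o(1))\,n$. For part 3, apply it with $m=2$ and $j+1=\lceil\log_2(n+1)\rceil$.
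\end{proof}

\subsection{Proof of Corollary~\ref{cor:softmax}}
\begin{proof}
For each feature $i$,
\[
\partial_i\log G_y=\partial_iF_y-\sum_{z\in Y}G_z\,\partial_iF_z .
\]
Let $|S|>k+\ell$ and $i\in S$, and apply $\partial_{S\setminus\{i\}}$. The first term vanishes because $|S|>k$, and the others vanish by Eq.~\eqref{eq:leibniz}. Thus $\ord(\log G_y)\le k+\ell$. Theorem~\ref{thm:main}, applied to $\log G_y$ and the exponential link, gives $\act(G_y)=\act(\log G_y)\le(k+\ell)\ell$.

For the example, divide $k\ell$ features into $\ell$ blocks of size $k$. On $[\frac13,\frac23]^{k\ell}$, let $\mu_\alpha$ be the mean of block $\alpha$. For $y\in\{0,1\}^\ell$, put
\[
G_y=\prod_{\alpha=1}^{\ell}\mu_\alpha^{y_\alpha}(1-\mu_\alpha)^{1-y_\alpha},\qquad F_y=\log G_y .
\]
The $G_y$ sum to one, so they are the softmax of the $F_y$. Each $F_y$ has order at most $k$, each $G_y$ has order at most $\ell$, and all $k\ell$ features are active.
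\end{proof}

\end{document}
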